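\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\pt}{\mathsf{e}}

\begin{document}
\title{Adaptive pointwise density estimation with a common Laplace or
finite-alphabet privacy mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A density of unknown H\"older smoothness $\beta\in[a,b]$ is to be estimated at
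a fixed point with mean squared error $S^{-\beta/(\beta+1)}$. All data holders
apply the same non-interactive $\alpha$-locally private mechanism,
$\alpha\le1$, without shared randomness. For the best mechanism the required
sample size is known to be of order $\alpha^{-2}S\log S$. We determine this
order, over all estimators, when the type of mechanism is prescribed. If the
privacy budget is split among any number of Laplace-perturbed statistics, it is
$\alpha^{-2}S\log^2S$. With $k+1$ output symbols it is
$\alpha^{-2}S^{1+\Delta/k}(\log S)^{1-1/k}$, uniformly in $k$, where
$\Delta=\frac1{a+1}-\frac1{b+1}$. With $m$ Laplace-perturbed statistics, for
fixed $m$ and $\alpha$, it is $S\log^4S/(\log\log S)^{4(m-1)}$. The main tools
are nearly matching upper and lower bounds for an arbitrary private randomiser
in terms of the Gram determinants of its likelihood ratios.
\end{abstract}

\section{Introduction}
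Let $f$ be an unknown density on $\IR$, and suppose that $n$ data holders own
independent observations
\begin{align}
  X_i\sim f,\qquad i\in\{1,\dots,n\}.
\end{align}
Each of them passes the observation through one and the same $\alpha$-private
mechanism, and $f(t)$ is estimated from the outputs. If the smoothness $\beta$
is known, then $n\asymp S/\alpha^2$ data holders are needed for a mean squared
error $S^{-\beta/(\beta+1)}$, and one bit or one Laplace-perturbed number from
each is enough. To adapt to unknown $\beta$, Schluttenhofer and Johannes
\cite{SJ} release a Laplace-perturbed kernel value for every candidate bandwidth
and split the privacy budget among these values. We ask how far this scheme can
be improved by other statistics, other splittings and other estimators, and how
much each data holder has to release. For $\beta\in[a,b]$, $\alpha\le1$ and
$\Delta=\frac1{a+1}-\frac1{b+1}$ the answers are as follows.
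\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Mechanisms & Order of the sample size & \\
\hline
all & $\alpha^{-2}S\log S$ & cf.\ \cite{CCV}\\
$k+1$ output symbols & $\alpha^{-2}S^{1+\Delta/k}(\log S)^{1-1/k}$
  & Theorem \ref{thm:finite}\\
Laplace, split budget & $\alpha^{-2}S\log^2S$ & Theorem \ref{thm:split}\\
Laplace, $m$ values ($m,\alpha$ fixed) & $S\log^4S/(\log\log S)^{4(m-1)}$
  & Theorem \ref{thm:fixed}\\
\hline
\end{tabular}
\end{center}
For fixed $\alpha$ the oracle inequality of \cite{SJ} gives $S\log^3S$ on a
dyadic grid of bandwidths. Thus exactly one logarithm can be saved within that
class of mechanisms. In particular, the single logarithm stated in a corollary
of \cite{SJ} is not attainable there (Remark \ref{rem:SJ}).

Section \ref{sec:review} fixes the setting and discusses earlier work. In
Section \ref{sec:general} we bound the sample size from above and below for an
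arbitrary prescribed randomiser. The lower bound uses of order $\log S$
smoothness classes at once and combines them in a determinant. Section
\ref{sec:finite} treats finite alphabets, where the optimal order requires
$\log_2\log S-O(1)$ bits. Section \ref{sec:laplace} treats Laplace
perturbation. There we also show that, for fixed $\alpha$, jointly calibrated
Laplace noise reaches the optimal order if and only if the number of released
values is at least a positive power of $\log S$. Auxiliary facts are collected
in the appendix. The restriction to a common mechanism without shared
randomness is that of \cite{SJ}, and it matters (Remark \ref{rem:shared}).

\section{Review on adaptive pointwise estimation and privacy mechanisms}
\label{sec:review}

\paragraph{Pointwise density estimation.}
Fix $t\in\IR$, $L>0$ and $0<a<b<\infty$. For $\beta>0$ let $l$ be the largest
integer strictly below $\beta$, and set
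\begin{align*}
 |f|_\beta:=\sup_{x\ne x'}\frac{|f^{(l)}(x)-f^{(l)}(x')|}{|x-x'|^{\beta-l}},
 \qquad
 \mc P(\beta,L):=\{f\text{ a density on }\IR:\ |f|_\beta\le L\},
\end{align*}
as in \cite{Tsy}. Unless stated otherwise, the positive constants $c,C,S_0$ and
those implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a,b,L$.
They may change from line to line.

\paragraph{Local differential privacy.}
Throughout, $\alpha\in(0,1]$. A Markov kernel $Q$ into a standard Borel space
is \emph{$\alpha$-private} if $Q(E\mid x)\le e^\alpha Q(E\mid x')$ for all
events $E$ and inputs $x,x'$. A \emph{mechanism} is such a kernel with input
space $\IR$, and $\mc Q_\alpha$ is the class of all mechanisms. The statistician
observes independent variables $Z_i\sim Q(\cdot\mid X_i)$. The mechanism may
depend on $n,t,a,b,L$, but not on $i$.

\begin{example}[Finite alphabets]
For $k\ge1$, the class $\mc F^k_\alpha$ consists of the mechanisms with at most
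$k+1$ possible outputs.
\end{example}

\begin{example}[Laplace perturbation]
Let $Z=g(X)+\xi$, where $g:\IR\to\IR^m$ is measurable and $\xi$ has independent
coordinates with density $\frac12e^{-|z|}$. Other noise scales are absorbed
into $g$. We distinguish
\begin{align*}
 \mc C^m_\alpha:&\quad \sum_{i=1}^m\sup_{x,x'}|g_i(x)-g_i(x')|\le\alpha
   &&\text{(split budget)},\\
 \mc L^m_\alpha:&\quad \sup_{x,x'}\sum_{i=1}^m|g_i(x)-g_i(x')|\le\alpha
   &&\text{(joint calibration)}.
\end{align*}
Then $\mc C_\alpha^m\subseteq\mc L_\alpha^m\subseteq\mc Q_\alpha$. The union
$\mc C_\alpha:=\bigcup_m\mc C_\alpha^m$ is what one obtains from scalar Laplace
perturbations and the composition lemma. It contains both adaptive mechanisms
of \cite{SJ}.
\end{example}

\paragraph{Related literature.}
Minimax theory under local privacy goes back to Duchi, Jordan and Wainwright
\cite{DJW}. Rohde and Steinberger \cite{RS} show that binary mechanisms are
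rate optimal for linear functionals over a known convex class. For discrete
distributions, the output alphabet needed by a common mechanism is studied in
\cite{AS,ASZ,PNL}. There the obstruction is the dimension of the parameter to
be estimated, whereas our parameter $f(t)$ is a scalar. Encoding by Hadamard
matrices, which we use in Section \ref{sec:laplace}, is familiar from
\cite{ASZ}.

\paragraph{Adaptivity under privacy constraints.}
It is convenient to fix the accuracy and ask for the sample size.
\begin{definition}[Adaptive sample size]
A mechanism $Q$ and an estimator $T_n=T_n(Z_1,\dots,Z_n)$ form an
\emph{$S$-accurate} pair if
\begin{align*}
 \IE_{f,Q}|T_n-f(t)|^2\le S^{-\frac{\beta}{\beta+1}}
 \qquad\text{for all }\beta\in[a,b]\text{ and }f\in\mc P(\beta,L).
\end{align*}
For a class $\mc Q$ of mechanisms, $n(S,\mc Q)$ is the least $n$ for which
there is an $S$-accurate pair with $Q\in\mc Q$, and $\infty$ if there is none.
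\end{definition}
A constant factor in the risk can be absorbed by changing $S$ by a constant
factor. We use the notation
\begin{align}\label{eq:notation}
 h(\beta):=S^{-\frac1{2\beta+2}},\qquad
 \eps(\beta):=h(\beta)^\beta=\frac1{\sqrt S\,h(\beta)},\qquad
 \Delta:=\frac1{a+1}-\frac1{b+1}.
\end{align}
The required risk is then $\eps(\beta)^2$, and $h(b)/h(a)=S^{\Delta/2}$.

\paragraph{Related literature.}
Without privacy, pointwise adaptation costs a logarithm (Lepski \cite{Lep},
Brown and Low \cite{BL}). Adaptive locally private procedures based on Laplace
noise are given in \cite{BDKS,Kroll,SJ,RSS}. The closest work to ours is by Cai,
Chakraborty and Vuursteen \cite[Corollary 2.2]{CCV}. For Besov classes on
$[0,1]$ they prove that, over all locally private mechanisms, pointwise
adaptation costs exactly one logarithm. They attain this rate with a new noise
distribution, and they point out that the earlier procedures have larger
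logarithmic factors. Their lower bound applies to all mechanisms, so it does
not decide whether the larger factors are inherent in a given class. To our
knowledge, no stronger lower bounds were available for the classes above.

\paragraph{Randomisers and their Gram determinants.}
A \emph{randomiser} is an $\alpha$-private kernel $R$ with an arbitrary input
space $\mc Y$, together with a base point $y_0\in\mc Y$. It generates the class
\begin{align*}
 \mc Q(R):=\{x\mapsto R(\cdot\mid g(x)):\ g:\IR\to\mc Y\text{ measurable}\}.
\end{align*}
We call $g$ the \emph{encoder}. Every mechanism is itself a randomiser, with
the identity as encoder. Put
\begin{align*}
 \nu:=R(\cdot\mid y_0),\qquad
 r_y:=\frac{\mathrm dR(\cdot\mid y)}{\mathrm d\nu}-1,\qquad
 D_k:=\sup_{y_1,\dots,y_k\in\mc Y}
   \det\big(\langle r_{y_i},r_{y_j}\rangle\big)_{i,j\le k},
\end{align*}
where $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$. The
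functions $r_y$ are centred under $\nu$, and $r_{y_0}=0$. By privacy,
\begin{align}\label{eq:r}
 e^{-1}\le1+r_y\le e,\qquad \|r_y\|\le e^\alpha-1\le2\alpha .
\end{align}

\paragraph{Related literature.}
Volume arguments were used for centrally private linear queries by Hardt and
Talwar \cite{HT}. There the volume is attached to the queries, here to the
randomiser. Greedy selection of vectors, and its relation to determinants and
Kolmogorov widths, is taken from the theory of reduced bases \cite{BCD}. The
ordering of tensor products in Section \ref{sec:fixed} is the classical
hyperbolic cross \cite{DTU}.

\section{Adaptation with a prescribed randomiser}\label{sec:general}

\subsection{Upper bound}
The encoder below stores one kernel estimator in each of at most $k$ directions
of $L^2(\nu)$. The stronger a direction is, the longer the range of smoothness
served by its bandwidth. The estimators are combined by a variant of Lepski's
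method \cite{Lep}, applied to medians of means \cite{LM}.

\begin{theorem}[Upper bound]\label{thm:upper}
For every randomiser $R$, every $k\ge1$ with $D_k>0$ and every $S\ge S_0$,
\begin{align*}
 n(S,\mc Q(R))\le C\,\frac{S^{1+\Delta/k}(\log S)^{1-1/k}}{D_k^{1/k}} .
\end{align*}
\end{theorem}

Since $S^{\Delta/k}\le e$ for $k\ge\log S$, we have the following consequence.
\begin{corollary}\label{cor:upper}
If $S\ge S_0$ and $k\ge\log S$, then
$n(S,\mc Q(R))\lesssim S\log S/D_k^{1/k}$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $M$ and $F$ be the constants of Lemma \ref{lem:moments}, and put $A:=24M$
and $\kappa:=1/(16M)$. Choose $y_1,\dots,y_k$ with Gram determinant at least
$D_k/2$, and take $d_j,u_j,\sigma_j,\pi_0$ from Lemma \ref{lem:coding} below.
Suppose that
\begin{align}\label{eq:n}
 n\ge2A^2S^{1+\Delta/k}(\log S)^{1-1/k}D_k^{-1/k}.
\end{align}
Then $n\ge S$, because $D_k^{1/k}\le4$.

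\emph{Bandwidths.}
Let $\rho_1:=d_1\sqrt{n/S}$ and $\rho_j:=d_j\sqrt{n/(S\log S)}$ for
$2\le j\le k$. This sequence is non-increasing, and \eqref{eq:n} gives
$\prod_{j\le k}(\rho_j/A)\ge S^{\Delta/2}$. Hence the terms with $\rho_j\ge A$
form an initial segment whose product is at least $S^{\Delta/2}$. Let $J$ be
the first index with $\rho_1\cdots\rho_J\ge S^{\Delta/2}$. Then $\rho_j\ge A$
for $j\le J$, and $J\le\log S$. Put $h_0:=h(b)$ and $h_j:=h_{j-1}/\rho_j$, so
that $h_J\le h(a)$. The intervals $I_j:=(t+h_j/2,\,t+h_j]$, $1\le j\le J$, are
disjoint.

\emph{A randomised encoder.}
We define a map $\Pi$ from $\IR$ to the probability vectors on
$\{y_0,\dots,y_k\}$. It equals $\pi_0$ outside $\bigcup_jI_j$, takes values in
$\sigma_j$ on $I_j$, and satisfies
\begin{align}\label{eq:mom}
 \int u_j[\Pi(t+h_js)]\,s^i\dif s=\kappa\,\mathbf 1_{\{i=0\}},
 \qquad 0\le i\le\lceil b\rceil,\quad 1\le j\le J .
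\end{align}
We proceed in the order $j=J,\dots,1$. By Lemma \ref{lem:coding}(ii), the
function $u_j[\Pi(\cdot)]$ vanishes outside $I_j\cup\dots\cup I_J$, whatever is
chosen later. The intervals $I_{j+1},\dots,I_J$ correspond to values
$s\in(0,1/A]$, so they contribute at most $3/(2A)$ in absolute value to each
integral. By Lemma \ref{lem:moments}, we obtain \eqref{eq:mom} by making
$u_j[\Pi(t+h_js)]$ equal on $(1/2,1]$ to a suitable polynomial bounded by
$M(\kappa+3/(2A))=1/8$. Lemma \ref{lem:coding}(iii) allows this.

Thus $K_j:=u_j[\Pi(\cdot)]/(\kappa h_j)$ is supported in $[t,t+h_j]$, is
bounded by $C/h_j$, and reproduces the value at $t$ of every polynomial of
degree at most $\lceil b\rceil$. Taylor's formula gives
$|\int K_jf-f(t)|\le Ch_j^\beta$ for $f\in\mc P(\beta,L)$, $\beta\in[a,b]$.

\emph{A deterministic encoder.}
Put $\eta:=h_J^{b+1}$. By Lemma \ref{lem:moments}, each interval $[z,z+1)$,
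$z\in\mathbb Z$, can be cut into finitely many cells on which all densities
under consideration oscillate by at most $2^{-|z|}\eta$. Cut each cell $I$ into
intervals of lengths $\int_I\Pi_i$, $0\le i\le k$, and let $g=y_i$ on the
$i$-th of them. Then
\begin{align*}
 \sum_{i=0}^k\Big|\IP_f(g(X)=y_i)-\int\Pi_if\Big|\le3\eta .
\end{align*}
We use the mechanism with encoder $g$. Let $Y_j:=u_j(Z)/(\kappa h_j)$ and
$f_j:=\IE Y_j$. Lemma \ref{lem:coding}(i) and \eqref{eq:r} yield
\begin{align}\label{eq:bv}
 |f_j-f(t)|\le Ch_j^\beta,\qquad \operatorname{var}Y_j\le\frac C{d_j^2h_j^2}.
\end{align}

\emph{The estimator.}
Let $\hat f_1$ be the mean of the $n$ copies of $Y_1$. Its variance is at most
$C/(Sh_0^2)=C\eps(b)^2$. For $j\ge2$, form $\lceil16\log S\rceil$ disjoint
blocks of equal, maximal size, and let $\hat f_j$ be a median of the block
means of $Y_j$. By Chebyshev's inequality, each block mean is with probability
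at least $3/4$ within distance
\begin{align*}
 s_j:=\frac{C\sqrt{\log S}}{\sqrt n\,d_jh_j}=\frac C{\sqrt S\,h_{j-1}}
\end{align*}
of $f_j$. By Hoeffding's inequality, the event
$\Omega:=\{|\hat f_j-f_j|\le s_j\text{ for }2\le j\le J\}$ satisfies
$\IP(\Omega^c)\le J/S^2\le1/S$. Put $\tilde f_1:=\hat f_1$, and for $j\ge2$ let
$\tilde f_j$ be the point of $[\hat f_j-s_j,\hat f_j+s_j]$ nearest to
$\tilde f_{j-1}$. Finally, let $T_n$ be the point of $[0,F]$ nearest to
$\tilde f_J$.

Given $\beta$, choose $j\in\{1,\dots,J\}$ with $h_j\le h(\beta)\le h_{j-1}$. On
$\Omega$, each $\tilde f_i$ with $i>j$ lies between $\tilde f_{i-1}$ and $f_i$.
By \eqref{eq:bv}, therefore,
\begin{align*}
 |T_n-f(t)|\le|\tilde f_j-f_j|+C\eps(\beta)\qquad\text{on }\Omega .
\end{align*}
If $j\ge2$, then $|\tilde f_j-f_j|\le2s_j\le C\eps(\beta)$ on $\Omega$. If
$j=1$, then $\IE|\tilde f_1-f_1|^2\le C\eps(b)^2\le C\eps(\beta)^2$. The event
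$\Omega^c$ contributes at most $F^2/S\le F^2\eps(\beta)^2$. Altogether the risk
is at most $C_1\eps(\beta)^2$, with $C_1\ge1$ depending only on $a,b,L$. To
obtain an $S$-accurate pair, run the construction with $C_1^{(a+1)/a}S$ in
place of $S$. This changes \eqref{eq:n} by a factor that is bounded uniformly
in $k$.
\end{proof}

Kernels of higher order take both signs. The next lemma provides both signs
while using only one dimension per kernel. For a probability vector $\pi$ on
$\{y_0,\dots,y_k\}$ and $u\in L^2(\nu)$, we write $u[\pi]$ for the expectation
of $u(Z)$ when the input of $R$ has law $\pi$.

\begin{lemma}[Signed coding]\label{lem:coding}
Let $r_{y_1},\dots,r_{y_k}$ have Gram determinant $D>0$. There are numbers
$d_1\ge\dots\ge d_k>0$ with $\prod_jd_j^2=D$, functions $u_j\in L^2(\nu)$, a
probability vector $\pi_0$ and segments $\sigma_j$ of probability vectors such
that, for $1\le j\le k$:
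\begin{itemize}
\item[(i)] $\|u_j\|\le2/d_j$, and $|u_j[\pi]|\le3/2$ for every $\pi$;
\item[(ii)] $u_j[\cdot]$ vanishes at $\pi_0$ and on $\sigma_i$ for $i<j$;
\item[(iii)] $u_j[\cdot]$ takes every value in $[-1/8,1/8]$ on $\sigma_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Reorder $y_1,\dots,y_k$ so that, among the $k$ vectors, $r_{y_j}$ is farthest
from $E_{j-1}:=\operatorname{span}(r_{y_i}:i<j)$. Call this distance $d_j$.
Then $2\ge d_1\ge\dots\ge d_k$ and $\prod_jd_j^2=D$. Let $w_j$ be $d_j^{-2}$
times the component of $r_{y_j}$ orthogonal to $E_{j-1}$. It is centred and has
norm $1/d_j$. Put $w_0:=1$, and let $\pt_i$ be the point mass at $y_i$. For
$0\le j\le k$ the ordering gives
\begin{align*}
 w_j[\pt_i]=0\ \ (i<j),\qquad w_j[\pt_j]=1,\qquad
 |w_j[\pi]|\le1\ \text{ for all }\pi .
\end{align*}
Define $\pi_k:=\pt_k$ and $\pi_{j-1}:=\frac34\pt_{j-1}+\frac14\pi_j$. Then
$w_j[\pi_j]\in[\frac12,1]$ and $w_j[\pi_{j-1}]=\frac14w_j[\pi_j]$. Set
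\begin{align*}
 c_j:=\frac{w_j[\pi_{j-1}]}{w_{j-1}[\pi_{j-1}]}\in\big[\tfrac18,\tfrac12\big],
 \qquad u_j:=w_j-c_jw_{j-1},\qquad \sigma_j:=[\pt_{j-1},\pi_j].
\end{align*}
Claim (i) follows from the triangle inequality. The functional $u_j[\cdot]$
vanishes at $\pt_0,\dots,\pt_{j-2}$ and at $\pi_{j-1}$. Hence it vanishes at
$\pi_0,\dots,\pi_{j-1}$, which proves (ii). Finally $u_j[\pt_{j-1}]=-c_j$, and
$u_j[\pi_{j-1}]=0$ forces $u_j[\pi_j]=3c_j$. This proves (iii).
\end{proof}

\subsection{Lower bound}
Theorem \ref{thm:upper} is sharp for every randomiser, up to an arbitrarily
small change in $\Delta$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\theta<\Delta$. There are $c,S_0>0$, depending only on $a,b,L,\theta$,
such that for every randomiser $R$ and every $S\ge S_0$,
\begin{align*}
 n(S,\mc Q(R))\ge c\,\inf_{k\ge1}\frac{S^{1+\theta/k}\log S}{D_k^{1/k}},
\end{align*}
where terms with $D_k=0$ are infinite.
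\end{theorem}

When $D_k^{1/k}$ decays regularly, only $k\asymp\log S$ matters and the choice
of $\theta$ affects only the constant.

\begin{corollary}\label{cor:lower}
Let $\gamma:[1,\infty)\to(0,\infty)$ satisfy
$\gamma(x)\le C_\gamma\max\{1,(x'/x)^3\}\gamma(x')$ for all $x,x'\ge1$. If
$D_k^{1/k}\le\gamma(k)$ for all $k$, then for $S\ge S_0$
\begin{align*}
 n(S,\mc Q(R))\gtrsim\frac{S\log S}{C_\gamma\,\gamma(\log S)} .
\end{align*}
\end{corollary}
\begin{proof}
Take $\theta=\Delta/2$ and use $e^{\theta s}\ge c\max\{1,s^3\}$ with
$s=(\log S)/k$.
\end{proof}

We now introduce the hypotheses. Fix a smooth $\Phi$ supported in $[-1,1]$ with
$\int\Phi=0$ and $\Phi(0)=\|\Phi\|_\infty=1$. Put
\begin{align*}
 \phi_\delta(x):=\frac1\delta\Phi\Big(\frac{x-t}\delta\Big),\qquad
 C_\Phi:=\sup_{\beta\in[a,b]}|\Phi|_\beta<\infty .
\end{align*}
Then $\|\phi_\delta\|_1\le2$ and
$|\phi_\delta|_\beta\le C_\Phi\delta^{-1-\beta}$. Fix $B\ge1$ with
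$B^a\ge24C_\Phi/L$, and let $\underline\delta:=Bh(a)$ and
$\overline\delta:=Bh(b)$. We have
$\overline\delta/\underline\delta=S^{\Delta/2}$, and $\overline\delta\le1$ for
$S\ge S_0$. For a mechanism in $\mc Q(R)$ with encoder $g$, define
\begin{align*}
 \mc R\psi:=\int\psi(x)\,r_{g(x)}\dif x\in L^2(\nu),\qquad\psi\in L^1(\IR).
\end{align*}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider an $S$-accurate pair with sample size $n$. Put
$\theta':=(\theta+\Delta)/2$ and fix $A\ge6$ with
$A^2/32\ge A^{2\theta/\theta'}$. Let $J$ be the least integer with
$A^{2J}\ge S^{\theta'}$, and let $\delta_j:=A^{J-j}\underline\delta$ for
$1\le j\le J$. Then $\overline\delta/\delta_j\ge S^{(\Delta-\theta')/2}$. With
the constant $c_0$ of Lemma \ref{lem:key} below, set
\begin{align*}
 \Gamma:=\frac{2A^2\,n}{c_0(\Delta-\theta')S\log S},\qquad
 v_j:=\sqrt\Gamma\,\mc R\phi_{\delta_j}.
\end{align*}
If $|c_i|\le A/4$ for all $i<j$, then
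$\sum_{i<j}|c_i|\delta_j/\delta_i\le1/2$, and that lemma gives
\begin{align}\label{eq:indep}
 \Big\|v_j+\sum_{i<j}c_iv_i\Big\|\ge A .
\end{align}
Let $G$ be the Gram matrix of $v_1,\dots,v_J$. Appending the $j$-th unit vector
of $\IR^J$ to $v_j$ yields vectors $\tilde v_j\in L^2(\nu)\oplus\IR^J$ with Gram
matrix $\mathrm{Id}+G$. Every combination
$\tilde v_j+\sum_{i<j}c_i\tilde v_i$ has norm at least $A/4$. Indeed, either
some $|c_i|$ exceeds $A/4$, or \eqref{eq:indep} applies. Gram--Schmidt
orthogonalisation therefore shows that
\begin{align*}
 \det(\mathrm{Id}+G)\ge(A/4)^{2J}.
\end{align*}
The left-hand side is the sum of the $2^J$ principal minors of $G$, the empty
one being $1$. Hence some minor is at least $(A^2/32)^J\ge S^\theta>1$. Let
$j_1,\dots,j_k$ be its indices, so that $k\ge1$. The square root of a Gram
determinant is the norm of the exterior product. By multilinearity,
\begin{align*}
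 S^{\theta/2}&\le\|v_{j_1}\wedge\dots\wedge v_{j_k}\|\\
 &\le\Gamma^{k/2}\int_{\IR^k}\|r_{g(x_1)}\wedge\dots\wedge r_{g(x_k)}\|
   \prod_{i=1}^k|\phi_{\delta_{j_i}}(x_i)|\dif x
 \le(4\Gamma)^{k/2}\sqrt{D_k}.
\end{align*}
Thus $4\Gamma D_k^{1/k}\ge S^{\theta/k}$, which is the assertion.
\end{proof}

The key lemma says that an adaptive procedure must detect a bump at every
scale, even when coarser bumps are added to mask it. Its last step is the
constrained risk argument of Brown and Low \cite{BL}.

\begin{lemma}[Key argument]\label{lem:key}
Let $S\ge S_0$ and let $(Q,T_n)$ be $S$-accurate with $Q\in\mc Q(R)$. Let
$\delta\in[\underline\delta,\overline\delta]$, and let
$\psi=\phi_\delta+\sum_ic_i\phi_{\delta_i}$ be a finite sum with
$\delta\le\delta_i\le1$ and $\sum_i|c_i|\delta/\delta_i\le1/2$. Then
\begin{align*}
 \|\mc R\psi\|^2\ge c_0\,\frac Sn\,\log\frac{3\overline\delta}{2\delta},
 \qquad c_0:=\frac1{32eB^2}.
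\end{align*}
\end{lemma}

\begin{proof}
Let $f_0$ be a normal density centred at $t$, with variance so large that
$|f_0|_\beta\le L/2$ for all $\beta\in[a,b]$. Choose $\beta\in[a,b]$ with
$\delta=Bh(\beta)$, and put $f_1:=f_0+8BS^{-1/2}\psi$. The assumption on the
coefficients gives $\psi(t)\ge1/(2\delta)$, $\|\psi\|_\infty\le3/(2\delta)$ and
$|\psi|_\beta\le\frac32C_\Phi\delta^{-1-\beta}$. By \eqref{eq:notation},
\begin{align*}
 f_1(t)-f_0(t)\ge4\eps(\beta),\qquad
 \|f_1-f_0\|_\infty\le12\eps(a),\qquad
 |f_1-f_0|_\beta\le12C_\Phi B^{-\beta}\le\frac L2 .
\end{align*}
Since $\psi$ has integral zero and is supported in $[t-1,t+1]$, we have
$f_1\in\mc P(\beta,L)$ for $S\ge S_0$.

Let $E:=\{|T_n-f_0(t)|\ge2\eps(\beta)\}$. Apply accuracy to
$f_1\in\mc P(\beta,L)$ and to $f_0\in\mc P(b,L)$. Markov's inequality yields
\begin{align*}
 \IP_{f_1}(E)\ge\frac34,\qquad
 \IP_{f_0}(E)\le\frac{\eps(b)^2}{4\eps(\beta)^2}
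 =\Big(\frac{\delta}{2\overline\delta}\Big)^2 .
\end{align*}
Under $f_i$, one output has $\nu$-density $1+\mc Rf_i\ge e^{-1}$. The
$\chi^2$-divergence of its law under $f_1$ from its law under $f_0$ is
therefore $\chi^2\le64eB^2\|\mc R\psi\|^2/S$. By the Cauchy--Schwarz
inequality, $\IP_{f_1}(E)^2\le\IP_{f_0}(E)(1+\chi^2)^n$. Hence
$n\chi^2\ge2\log(3\overline\delta/(2\delta))$, and the claim follows.
\end{proof}

By \eqref{eq:r} we always have $\|\mc R\phi_\delta\|\le4\alpha$. Taking
$\psi=\phi_{\underline\delta}$ thus recovers, in our setting, the lower bound
of \cite{CCV}:
\begin{align}\label{eq:all}
 n(S,\mc Q_\alpha)\gtrsim\alpha^{-2}S\log S .
\end{align}

\section{Mechanisms with a finite alphabet}\label{sec:finite}
For finite alphabets we can replace $\theta$ by $\Delta$ and identify the power
of the logarithm.

\begin{theorem}[Finite alphabets]\label{thm:finite}
Uniformly in $k\ge1$, $\alpha\in(0,1]$ and $S\ge S_0$,
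\begin{align*}
 n(S,\mc F_\alpha^k)\asymp\alpha^{-2}S^{1+\Delta/k}(\log S)^{1-1/k}.
\end{align*}
\end{theorem}

The ratio to the bound \eqref{eq:all} is $(S^\Delta/\log S)^{1/k}$. This gives
the following corollary.
\begin{corollary}
We have $n(S,\mc Q_\alpha)\asymp\alpha^{-2}S\log S$. As $S\to\infty$, this
order is attained with $k(S)+1$ symbols if and only if
$\liminf k(S)/\log S>0$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
\emph{Upper bound.}
Take $\{0,\dots,k\}$ as input and output space, with base point $0$ and uniform
$\nu$. Define $R$ by
\begin{align*}
 r_j(z):=\frac\alpha5\sqrt2\cos\frac{\pi j(z+1/2)}{k+1},\qquad 1\le j\le k .
\end{align*}
These functions are centred and orthogonal, with squared norm $\alpha^2/25$.
Since $|r_j|\le\tanh(\alpha/2)$, the kernel $R$ is $\alpha$-private. Now apply
Theorem \ref{thm:upper} with $D_k^{1/k}=\alpha^2/25$.

\emph{Lower bound.}
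Consider an $S$-accurate pair with $Q\in\mc F_\alpha^k$, and view $Q$ as a
randomiser. Put $\lambda:=\log S$ and $q:=e^{-1/2}(S^\Delta/\lambda)^{1/(2k)}$.
We have to show that $n\alpha^2\gtrsim S\lambda q^2$. For $q<6$ this follows
from \eqref{eq:all}. Let $q\ge6$. Then, for $S\ge S_0$,
\begin{align}\label{eq:q}
 k\log q\ge\frac k2\Big(\log q+\frac12\Big)
 =\frac{\Delta\lambda-\log\lambda}4\ge\frac{\Delta\lambda}8 .
\end{align}
Define $q_0:=q\sqrt\lambda$ and $q_j:=q\sqrt{k/j}$ for $1\le j<k$. All these
numbers are at least $6$. Their product is
$q^k\sqrt{\lambda k^k/k!}\le S^{\Delta/2}$. Consequently the scales
$\delta_0:=\overline\delta$ and $\delta_{j+1}:=\delta_j/q_j$, $0\le j<k$, lie
in $[\underline\delta,\overline\delta]$.

The $\nu$-centred functions form a space of dimension at most $k$. So there is
a non-trivial relation $\sum_{i=0}^kc_i\mc R\phi_{\delta_i}=0$. Let $j$
maximise $3^{-j}|c_j|/\delta_j$, and normalise to $c_j=1$. Then
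\begin{align*}
 |c_i|\le3^{i-j}\delta_i/\delta_j\qquad\text{for all }i .
\end{align*}
In particular $\sum_{i<j}|c_i|\delta_j/\delta_i\le1/2$, so Lemma \ref{lem:key}
applies to $\psi:=\sum_{i\le j}c_i\phi_{\delta_i}$. It shows that
$\mc R\psi\ne0$, whence $j<k$. The relation also gives
\begin{align*}
 \|\mc R\psi\|=\Big\|\sum_{i>j}c_i\mc R\phi_{\delta_i}\Big\|
 \le4\alpha\sum_{i>j}3^{i-j}\frac{\delta_i}{\delta_j}\le\frac{24\alpha}{q_j}.
\end{align*}
Comparing with the lemma, we obtain
$n\alpha^2\gtrsim Sq_j^2\log(3\overline\delta/(2\delta_j))$. For $j=0$ the
right-hand side equals $Sq^2\lambda\log(3/2)$. For $j\ge1$ we have
$\overline\delta/\delta_j\ge q^j$, so it is at least $Sq^2k\log q$. In view of
\eqref{eq:q} the proof is complete.
\end{proof}

\section{Laplace perturbation}\label{sec:laplace}
In this section $R(\cdot\mid y)$ is the law of $y+\xi$. The input ranges over a
set $\mc Y\subseteq\IR^m$ of $\ell_1$-diameter at most $\alpha$ that contains
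the base point $0$. Thus $\nu=\nu_1^{\otimes m}$, where $\nu_1$ is the standard
Laplace law, and
\begin{align}\label{eq:prod}
 r_y(z)=\prod_{i=1}^m\ell_{y_i}(z_i)-1,\qquad \ell_s(z):=e^{|z|-|z-s|}.
\end{align}
Here $y_i$ and $z_i$ denote coordinates. Adding a constant vector to $g$ does
not change the statistical experiment, so we shift $g$ freely. The constants of
Section \ref{sec:general} do not depend on $R$, so its lower bounds apply to
unions of classes $\mc Q(R)$.

\subsection{Split privacy budget}
\begin{theorem}[Split budget]\label{thm:split}
Uniformly in $\alpha\in(0,1]$ and $S\ge S_0$,
\begin{align*}
 n(S,\mc C_\alpha)\asymp\alpha^{-2}S\log^2S .
\end{align*}
\end{theorem}

We first restate the theorem as an adaptive rate.
\begin{corollary}
If $N:=\alpha^2n$ exceeds a constant depending only on $a,b,L$, then
\begin{align*}
 \inf_{Q\in\mc C_\alpha}\ \inf_{T_n}\ \sup_{\beta\in[a,b]}\
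 \sup_{f\in\mc P(\beta,L)}
 \Big(\frac N{\log^2N}\Big)^{\frac{2\beta}{2\beta+2}}
 \IE_{f,Q}|T_n-f(t)|^2\asymp1 .
\end{align*}
\end{corollary}
\begin{proof}
For the upper bound apply the theorem with $S=cN/\log^2N$. If the expression is
below $1/C'$ for some $C'\ge1$, then there is an $S$-accurate pair with
$S=C'N/\log^2N$. The theorem excludes this when $C'$ is a large constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
\emph{Upper bound.}
Let $m=k$ be a power of two in $[\log S,2\log S)$, and let
$\mc Y:=[-\frac\alpha{2k},\frac\alpha{2k}]^k$. Then
$\mc Q(R)\subseteq\mc C_\alpha$. Let $H$ be a Hadamard matrix of order $k$. In
Lemma \ref{lem:gram}(i), take the rows of $\frac\alpha{2k}H$ as points and
$u_i(z):=z_i$ as functions. Since $\|u_i\|^2=2$, $\langle u_i,r_y\rangle=y_i$
and $(\det H)^2=k^k$, we obtain $D_k^{1/k}\ge\alpha^2/(8k)$. Corollary
\ref{cor:upper} gives the claim.

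\emph{Lower bound.}
After a shift, the encoder of a mechanism in $\mc C_\alpha$ takes values in a
box $\prod_i[0,\alpha_i]$ with $\sum_i\alpha_i\le\alpha$. By Lemma
\ref{lem:box} below, Corollary \ref{cor:lower} applies with
$\gamma(x)=e^{18}\alpha^2/x$ and $C_\gamma=1$.
\end{proof}

\begin{lemma}[Determinants for a box]\label{lem:box}
If $\mc Y=\prod_{i\le m}[0,\alpha_i]$ with $\sum_i\alpha_i\le\alpha$, then
$D_k^{1/k}\le e^{18}\alpha^2/k$ for all $k$ and $m$.
\end{lemma}

\begin{proof}
We may assume that all $\alpha_i$ are positive. Let $0<\eta\le1$. The map
$s\mapsto\ell_s$ is continuous from $[0,\eta]$ to $L^2(\nu_1)$. Its dyadic
piecewise linear interpolants converge to it, which gives the Faber--Schauder
expansion
\begin{align*}
 \ell_s=1+\frac s\eta(\ell_\eta-1)+\sum_I\Lambda_I(s)\zeta_I,\qquad
 \zeta_{[s',s'']}:=\ell_{(s'+s'')/2}-\frac{\ell_{s'}+\ell_{s''}}2 .
\end{align*}
Here $I$ runs over the dyadic subintervals of $[0,\eta]$, and $\Lambda_I$ is
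the hat function of height one on $I$.

For every $z$, the function $s\mapsto\ell_s(z)$ is $e$-Lipschitz on $[0,\eta]$,
so $|\zeta_I(z)|\le e|I|/2$. For $z\notin I$ it is smooth on $I$ with second
derivative bounded by $e$, so $|\zeta_I(z)|\le e|I|^2/8$. Since
$\nu_1(I)\le|I|/2$, it follows that $\|\zeta_I\|\le2|I|^{3/2}$. Hence
\begin{align*}
 \|\ell_\eta-1\|+\sum_I\|\zeta_I\|
 \le2\eta+2\eta^{3/2}\sum_{j\ge0}2^{-j/2}\le9\eta .
\end{align*}
Insert these expansions, with $\eta=\alpha_i$, into \eqref{eq:prod} and
multiply out. We obtain a representation $r_y=\sum_p\Lambda_p(y)\zeta_p$, in
which $|\Lambda_p|\le1$, the $\zeta_p\in L^2(\nu)$ do not depend on $y$, and
\begin{align*}
 \sum_p\|\zeta_p\|\le\prod_{i=1}^m(1+9\alpha_i)-1\le e^{9\alpha}-1\le e^9\alpha .
\end{align*}
Given points $y^1,\dots,y^k\in\mc Y$, consider the operator $\IR^k\to L^2(\nu)$
that sends the $j$-th unit vector to $r_{y^j}$. It is a sum of rank-one
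operators with norms at most $\sqrt k\,\|\zeta_p\|$. Its $k$ singular values
therefore sum to at most $\sqrt k\,e^9\alpha$, and their geometric mean is at
most $e^9\alpha/\sqrt k$. The Gram determinant is the square of their product.
\end{proof}

\begin{remark}[Comparison with \cite{SJ}]\label{rem:SJ}
In the version of June 2022, the corollary after the kernel oracle inequality
of \cite{SJ} states the rate $(\alpha^2n/\log n)^{-2\beta/(2\beta+2)}$ for a
mechanism in $\mc C_\alpha$. For a compactly supported kernel of order
$\lceil b\rceil$, the classes in that corollary cover the H\"older classes. For
fixed $\alpha$ it would thus give $n(S,\mc C_\alpha)=O(S\log S)$, which Theorem
\ref{thm:split} rules out. There is no conflict with the oracle inequality
itself, whose variance term contains the squared number of bandwidths.

One power of that number can be saved explicitly. Let $K$ be a bounded kernel
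that vanishes outside $(1/2,1]$, let $H$ be a Hadamard matrix of order $k$, and
put
\begin{align*}
 g_i(x):=\frac\alpha{2k\|K\|_\infty}\sum_{j=1}^kH_{ij}K(2^j(x-t)),
 \qquad 1\le i\le k .
\end{align*}
The summands have disjoint supports, so this mechanism lies in
$\mc C^k_\alpha$. Multiplying the released vector by
$2\|K\|_\infty\alpha^{-1}H^\top$ returns every $K(2^j(X-t))$ with centred noise
of variance $8\|K\|_\infty^2k/\alpha^2$. Releasing the $k$ values separately
gives $8\|K\|_\infty^2k^2/\alpha^2$.
\end{remark}

\subsection{A fixed number of released values}\label{sec:fixed}
A fixed finite alphabet costs a power of $S$. In contrast, a single
Laplace-perturbed number costs only a power of $\log S$, since non-linear
functions of it carry further information.

\begin{theorem}[Fixed number of values]\label{thm:fixed}
Fix $m\ge1$ and $\alpha\in(0,1]$. For $S\ge S_0$, with constants that may also
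depend on $m$ and $\alpha$,
\begin{align*}
 n(S,\mc L^m_\alpha)\asymp n(S,\mc C^m_\alpha)\asymp
 \frac{S\log^4S}{(\log\log S)^{4(m-1)}} .
\end{align*}
\end{theorem}

\begin{proof}
Let $\gamma(x):=x^{-3}\log^{4(m-1)}(ex)$. This function satisfies the condition
of Corollary \ref{cor:lower} with $C_\gamma$ depending only on $m$. For
$p\in\IN^m$, where $\IN=\{1,2,\dots\}$, write $|p|:=p_1\cdots p_m$. Let
$P_1\le P_2\le\dots$ be the numbers $|p|$ listed with multiplicity. Induction
on $m$ gives the classical count $\#\{p:|p|\le x\}\asymp x\log^{m-1}(ex)$ for
$x\ge1$. Hence
\begin{align}\label{eq:cross}
 P_i\asymp\frac i{\log^{m-1}(ei)},\qquad
 kP_k^{-4}\asymp\gamma(k),\qquad
 \sum_{i>j}P_i^{-4}\asymp\gamma(j+1).
\end{align}

\emph{Upper bound for $\mc C_\alpha^m$.}
Let $\eta:=\alpha/m$ and $\mc Y:=[0,\eta]^m$. Define
\begin{align*}
 v_p(z):=\prod_{i=1}^m\sqrt2\sin\frac{\pi p_iz_i}\eta,\qquad
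 u_p:=v_p\prod_{i=1}^m\Big(1+\frac{\pi^2p_i^2}{\eta^2}\Big).
\end{align*}
The Laplace law has characteristic function $s\mapsto1/(1+s^2)$, and
$v_p(0)=0$. Therefore $\langle u_p,r_y\rangle=v_p(y)$. Moreover
$\|u_p\|\le C|p|^2$.

Take $k$ indices $p$ with the smallest values of $|p|$, and let $y^1,\dots,y^k$
be independent and uniform on $\mc Y$. The $v_p$ are orthonormal for this
distribution, so expanding the determinant gives
$\IE\big(\det(v_p(y^j))_{p,j}\big)^2=k!$. By Lemma \ref{lem:gram}(i) and
\eqref{eq:cross},
\begin{align*}
 D_k^{1/k}\ge c\,(k!)^{1/k}P_k^{-4}\ge c\,\gamma(k).
\end{align*}
Apply Corollary \ref{cor:upper} with $k=\lceil\log S\rceil$.

\emph{Lower bound for $\mc L_\alpha^m$.}
After a shift, $\mc Y\subseteq[-1,1]^m$. For $u\in L^2(\nu_1)$ let
\begin{align*}
 v(s):=\langle u,\ell_s\rangle=\frac12\int u(z)e^{-|z-s|}\dif z .
\end{align*}
On $[-\pi,\pi]$ we have $|v|,|v'|\le e^\pi\|u\|$ and $v''=v-u$ almost
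everywhere. As the density of $\nu_1$ is bounded below there, the Sobolev norm
satisfies $\|v\|_{H^2(-\pi,\pi)}\le C\|u\|$.

Fix a smooth $\chi$ with compact support in $(-\pi,\pi)$ and $\chi=1$ on
$[-1,1]$. Let $(\varphi_p)_{p\in\IN}$ be the real orthonormal trigonometric
basis of $L^2(-\pi,\pi)$, ordered by frequency. Put
$\zeta_p:=p^2\int\chi(s)\varphi_p(s)\ell_s\dif s\in L^2(\nu_1)$. By Parseval's
identity,
\begin{align*}
 \sum_p\langle u,\zeta_p\rangle^2=\sum_pp^4\Big(\int\chi v\varphi_p\Big)^2
 \le C\|\chi v\|_{H^2(-\pi,\pi)}^2\le C\|u\|^2 .
\end{align*}
By duality, $(c_p)\mapsto\sum_pc_p\zeta_p$ is bounded from $\ell^2(\IN)$ to
$L^2(\nu_1)$. The Fourier series of $\chi v$ converges pointwise for every $u$,
so $\ell_s=\sum_pp^{-2}\varphi_p(s)\zeta_p$ for $|s|\le1$.

For $p\in\IN^m$, let $\varphi_p$ and $\zeta_p$ denote the corresponding tensor
products. Then
\begin{align*}
 r_y=\sum_{p\in\IN^m}|p|^{-2}\big(\varphi_p(y)-\varphi_p(0)\big)\zeta_p .
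\end{align*}
The $\varphi_p$ are uniformly bounded, and the $m$-th tensor power of a bounded
operator is bounded. Keeping $j$ terms with the smallest $|p|$ therefore leaves
a remainder of squared norm at most $C\sum_{i>j}P_i^{-4}$. In the notation of
Lemma \ref{lem:gram}(ii), this shows $\omega_j^2\le C\gamma(j+1)$. That lemma
gives
\begin{align*}
 D_k^{1/k}\le C\,(k!)^{-3/k}\log^{4(m-1)}(ek)\le C\gamma(k).
\end{align*}
Corollary \ref{cor:lower} and the inclusion
$\mc C_\alpha^m\subseteq\mc L_\alpha^m$ finish the proof.
\end{proof}

\subsection{A growing number of released values}
With joint calibration, Laplace noise does attain the order in \eqref{eq:all}.
For fixed $\alpha$ it does so with far fewer values than there are bandwidths.

\begin{theorem}[Joint calibration]\label{thm:joint}
Fix $\alpha\in(0,1]$ and let $m=m(S)$. As $S\to\infty$,
\begin{align*}
 n(S,\mc L_\alpha^{m})=O(S\log S)\qquad\text{if and only if}\qquad
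 \liminf\frac{\log m}{\log\log S}>0 .
\end{align*}
\end{theorem}

\begin{proof}
\emph{Sufficiency.}
There is a fixed integer $s$ such that $\binom ms\ge k:=\lceil\log S\rceil$ for
large $S$. Choose $k$ distinct sets $U\subseteq\{1,\dots,m\}$ of size $s$. Let
$\mc Y$ consist of $0$ and the points $y^U:=\frac\alpha{2s}\mathbf 1_U$. Its
$\ell_1$-diameter is at most $\alpha$. The functions $u_U(z):=\prod_{i\in U}z_i$
satisfy $\|u_U\|^2=2^s$ and
$\langle u_U,r_{y^V}\rangle=(\frac\alpha{2s})^s\mathbf 1_{\{U=V\}}$. Lemma
\ref{lem:gram}(i) gives $D_k^{1/k}\ge(\alpha^2/(8s^2))^s$, and Corollary
\ref{cor:upper} applies.

\emph{Necessity.}
No constant in this part depends on $m$. After a shift, $\|y\|_1\le1$ on
$\mc Y$. Given $s\in\IN$, round every coordinate of $y$ towards zero to a
multiple of $1/s$. The resulting point $y'$ takes at most $(2m+1)^s$ values,
and $\|y-y'\|_2^2\le1/s$. Define $r_{y'}$ by \eqref{eq:prod}. Using
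$1+r_{y'}\le e$ and the product formula for the $\chi^2$-divergence, we find
\begin{align*}
 \|r_y-r_{y'}\|^2
 \le e\Big(\prod_{i=1}^m\big(1+(e^{|y_i-y_i'|}-1)^2\big)-1\Big)
 \le e(e^{4/s}-1)\le\frac Cs .
\end{align*}
Hence $\omega_j^2\le C/s$ for $j\ge(2m+1)^s$. Together with $\omega_j\le2$,
this gives $\omega_j^2\le C\log(2m+1)/\log(j+2)$ for all $j\ge0$. Bounding the
geometric mean in Lemma \ref{lem:gram}(ii) by the arithmetic mean, we obtain
$D_k^{1/k}\le C\log(2m+1)/\log(ek)$. Corollary \ref{cor:lower}, with
$C_\gamma=1$, now yields
\begin{align*}
 n(S,\mc L^m_\alpha)\gtrsim S\log S\cdot\frac{\log\log S}{\log(2m+1)},
\end{align*}
which proves the claim.
\end{proof}

\begin{remark}[Shared randomness]\label{rem:shared}
Let $\mc Y=\{0,\dots,k\}$. Consider the randomiser with output $(\sigma,W)$,
where $\sigma$ is uniform on $\{-1,1\}^k$, $\sigma_0:=0$ and
$W=\frac\alpha2\sigma_y+\xi_1$. Lemma \ref{lem:gram}(i) with $u_j=\sigma_jW$
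gives $D_k^{1/k}\ge\alpha^2/8$. For $k=\lceil\log S\rceil$ it attains the order
\eqref{eq:all}. So if each data holder shares independent random signs with the
statistician, one Laplace-perturbed number suffices. The lower bounds of this
section do not extend to that model.
\end{remark}

\section{Appendix}

\begin{lemma}[Prescribed moments]\label{lem:moments}
There is $M\ge1$, depending only on $b$, with the following property. For all
real $\mu_0,\dots,\mu_{\lceil b\rceil}$ there is a polynomial $p$ with
\begin{align*}
 \int_{1/2}^1p(s)s^i\dif s=\mu_i\quad(0\le i\le\lceil b\rceil),\qquad
 \sup_{[1/2,1]}|p|\le M\max_i|\mu_i| .
\end{align*}
With $F:=M(1+L)$, every $f\in\mc P(\beta,L)$, $\beta\in[a,b]$, satisfies
$f\le F$ and $|f(x)-f(x')|\le F|x-x'|^{\min(a,1)}$ for $|x-x'|\le1$.
\end{lemma}

\begin{proof}
The moment map is a linear bijection on the polynomials of degree at most
$\lceil b\rceil$, which gives the first claim. For $\mu=(1,0,\dots,0)$,
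Taylor's formula shows that $f(x)$ differs by at most $ML$ from
$\int_{1/2}^1p(s)f(x+s)\dif s$. This integral is at most $M$ in absolute value,
so $f\le F$. For $\beta>1$, the choice $\mu=(0,1,0,\dots,0)$ gives $|f'|\le F$
in the same way. For $\beta\le1$, the last claim follows from the H\"older
condition.
\end{proof}

\begin{lemma}[Bounds for Gram determinants]\label{lem:gram}
Let $R$ be a randomiser and $k\ge1$.
\begin{itemize}
\item[(i)] For non-zero $u_1,\dots,u_k\in L^2(\nu)$ and
$y^1,\dots,y^k\in\mc Y$,
\begin{align*}
 D_k\ge\frac{\big(\det(\langle u_i,r_{y^j}\rangle)_{i,j}\big)^2}
            {\prod_i\|u_i\|^2}.
\end{align*}
\item[(ii)] Let
$\omega_j:=\inf_{\dim E\le j}\sup_{y\in\mc Y}\operatorname{dist}(r_y,E)$, where
$E$ runs over subspaces of $L^2(\nu)$. Then
\begin{align*}
 D_k^{1/k}\le2e\Big(\prod_{i=1}^k\omega_{\lfloor i/2\rfloor}^2\Big)^{1/k}.
\end{align*}
\end{itemize}
\end{lemma}

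\begin{proof}
(i) The determinant is the inner product of $u_1\wedge\dots\wedge u_k$ and
$r_{y^1}\wedge\dots\wedge r_{y^k}$. Apply the inequalities of Cauchy--Schwarz
and Hadamard.

(ii) Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of the Gram matrix of
$r_{y^1},\dots,r_{y^k}$. By the Eckart--Young theorem,
\begin{align*}
 \sum_{i>j}\mu_i=\min_{\dim E\le j}\sum_{s=1}^k\operatorname{dist}(r_{y^s},E)^2
 \le k\omega_j^2 .
\end{align*}
Taking $j=\lfloor i/2\rfloor$ gives
$\mu_i\le(2k/i)\,\omega_{\lfloor i/2\rfloor}^2$. Multiply these inequalities and
use $k^k/k!\le e^k$.
\end{proof}

\end{document}
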